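# Gaussian Process Optimization Below the Effective Dimension: Optimal Regret from Õ(√T) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian process (GP) methods optimize a black-box function through a dictionary whose size is the effective dimension $d_T$ of the kernel. The same quantity sets the optimal regret $\sqrt{Td_T}$, and for slowly decaying spectra it is almost as large as the horizon $T$. We show that a learner can retain far less. We introduce RKB (*residual kernel bandit*), which has regret $\widetilde O(\sqrt{Td_T})$ for every bounded kernel on every finite arm set and stores $\widetilde O(b_T)$ bits. The *balanced dimension* $b_T$ is at most $\min\{d_T,2\sqrt T\}+1$. For eigenvalues decaying as $j^{-\beta}$, storage falls from $T^{1/\beta}$ to $T^{1/(\beta+1)}$.

RKB keeps an observation at a rate governed by its squared prediction error rather than its posterior variance. A multilevel rounding scheme makes the retained data nearly unbiased, so they still give uniformly accurate confidence intervals. We also prove that the exponent $1/(\beta+1)$ is optimal among learners whose decisions can be replayed from a short record, a class that contains RKB and all learners with few batches and small memory. This holds even though the optimal arm takes only $O(\log T)$ bits to describe.

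**Keywords:** *sparse Gaussian process optimization; kernelized bandits; regret; memory; effective dimension; lower bounds*

## 1 Introduction

In GP optimization, a learner evaluates an unknown function $f$ at $T$ points of its choice, sees noisy values, and competes with the best point. GP-UCB (Srinivas et al., 2010) does so by keeping every observation. Calandriello, Carratino, Lazaric, Valko and Rosasco (2019) showed that most of this model is redundant. Their algorithm, BKB, samples $\widetilde O(d_T)$ inducing points according to posterior variance and preserves the regret of GP-UCB for any bounded kernel. They also observed that one quantity then controls both the difficulty of learning and the size of the model.

We ask whether this link is necessary: *how much must a learner remember to optimize with optimal regret?* Several lines of work bear on the question.

**Inducing points.** BKB was made faster by batching (Calandriello et al., 2020). Elimination methods attain regret $\widetilde O(\sqrt{Td_T})$ (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022), also with sparse posteriors (Vakili et al., 2022) and with $\widetilde O(d_T)$ numbers communicated (Pavlovic et al., 2024). To our knowledge, no method for arbitrary kernels combines this regret with a storage guarantee below order $d_T$.

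**Kernel regression.** For prediction in mean square, about $\sqrt T$ Nyström centers suffice, because one can regularize heavily (Rudi et al., 2015). Optimization needs accuracy at every competitive arm, and there the bias of heavy regularization is too large. Under decay $j^{-\beta}$, the regularization that is best for regression gives a regret bound of $T^{1/2+1/(\beta+1)}$, against the optimal $T^{1/2+1/(2\beta)}$.

**Bandits with little memory.** Unstructured bandits can be solved with a constant number of words (Liau et al., 2018), but the regret then depends on the number of arms. Huang et al. (2026) prove that near-minimax regret on $K$ arms forces the product of memory and number of batches to be $\Omega(K)$. Their proof counts the bits needed to describe the set of good arms.

**Quantized feedback.** Hanna et al. (2022) and Mitra et al. (2022) save communication by quantizing relative to a current estimate. We use the same principle, but need almost every quantized residual to be exactly zero.

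### 1.1 Contributions

Our first result is an algorithm that stores only as much as regression requires and still optimizes at the optimal rate (Theorems 1 and 2). Up to logarithmic factors:

| Kernel | Regret | Earlier storage | RKB |
|---|---|---|---|
| Any bounded kernel | $\sqrt{Td_T}$ | $d_T$ or more | $b_T\lesssim\min\{d_T,\sqrt T\}$ |
| Decay $j^{-\beta}$, $\beta>1$ | $T^{(\beta+1)/(2\beta)}$ | $T^{1/\beta}$ or more | $T^{1/(\beta+1)}$ |

Given read-only access to the kernel, the bound covers all of the algorithm's working space. We do not improve running time.

Our second result is a matching lower bound for replayable learners (Theorem 3 and Corollary 4). Under polynomial decay, any polynomial saving over $T^{1/(\beta+1)}$ bits costs a polynomial factor in regret. The hard instances have a single good arm, so counting good arms gives nothing. What consumes the memory is a component of $f$ that is too small to change the maximizer, but must be cancelled to find it.

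## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change between lines. There are $A\ge2$ arms, the horizon is $T\ge2$, and $L=\lceil\log_2(AT)\rceil$. The notation $\widetilde O$ hides powers of $L$.

**Online optimization under bandit feedback.** The arm set $\mathcal X$ is fixed and finite. The kernel $k(x,x')=\phi(x)^\top\phi(x')$ is known and satisfies $k(x,x)\le1$. The reward function is $f(x)=\phi(x)^\top w$ with $\|w\|\le1$. At step $t$ the learner pulls $x_t$ and observes $y_t=f(x_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The regret is $R_T=\sum_{t\le T}(\max_xf(x)-f(x_t))$.

**Memory and budget.** A learner has *memory* $s$ if it carries a state in $\{0,1\}^s$ between steps. The arm $x_t$ is a function of $t$, the state and a random seed. The next state is a measurable function of these and $y_t$. Both functions may depend on $k$ and $T$.

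The learner has *budget* $s$ if it has memory $s$ and, for each seed, can produce at most $2^s$ different sequences $(x_1,\dots,x_T)$. Its pulls can then be replayed from an $s$-bit record. This covers learners that choose arms from an append-only, time-stamped dictionary. A learner with memory $s$ that fixes its pulls in $B$ batches has budget $O(sB)$.

### Effective and balanced dimension

For a distribution $\pi$ on $\mathcal X$, let $\Sigma_\pi=\mathbb E_\pi[\phi(x)\phi(x)^\top]$. Define

$$d(\rho)=\max_\pi\operatorname{Tr}\big(\Sigma_\pi(\Sigma_\pi+\rho I)^{-1}\big),\qquad d_T=d(1/T),\qquad b_T=\min_{\lambda\in[T]}\{\lambda+d(\lambda/T)\}.$$

For the empirical distribution of the pulls and $\rho=\lambda/T$, the trace is the effective dimension used by BKB. Since $d(\rho)\le1/\rho$, the choices $\lambda=1$ and $\lambda=\lceil\sqrt T\rceil$ give

$$b_T\le\min\{d_T,\,2\sqrt T\}+1.$$

The rate $\sqrt{Td_T}$ is minimax up to logarithms whenever the feature diameter is bounded below (Ma and Scarlett, 2026). Their bound uses the trace at the regularized D-optimal design. Comparing both traces with $\log\det(I+T\Sigma_\pi)$ shows that it is within a factor $1+\log(1+T)$ of $d_T$.

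Given $\mu_1\ge\mu_2\ge\dots>0$ with $\sum_j\mu_j\le1$, let $\mathcal K(\mu)$ be the class of kernels $\sum_j\mu_je_j(x)e_j(x')$ with $|e_j|\le1$. In these coordinates, the diagonal of $\Sigma_\pi$ is bounded by $\mu$. Concavity of $z/(z+\rho)$ then gives $d(\rho)\le\sum_j\mu_j/(\mu_j+\rho)$. For $\mu_j=c_\beta j^{-\beta}$, with constants depending on $\beta$,

$$d_T=O(T^{1/\beta}),\qquad b_T=O(T^{1/(\beta+1)}).\tag{1}$$

## 3 Residual Kernel Bandits

RKB follows the phased elimination scheme of Camilleri et al. (2021). It samples from an experimental design, estimates $f$ robustly, and discards poor arms. The covariance of a design depends only on the kernel and the active set, so it can be recomputed when needed. Only the rewards have to be compressed.

### 3.1 The algorithm

Let $M=128L+1$ and $\ell_{\max}=\lceil\log_4T\rceil$, so that $T\le4^{\ell_{\max}}<4T$.

**Choosing where to sample.** Let $\sigma_\pi^2(x)=\phi(x)^\top(\Sigma_\pi+I/T)^{-1}\phi(x)$. For nonempty $Y\subseteq\mathcal X$, the deterministic routine $\mathrm{Design}(Y)$ of Appendix B returns a distribution $\pi$ on $Y$ with $\max_Y\sigma_\pi^2\le8d_T$.

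**Choosing what to keep.** Let $g(x)\in[-1,1]$ be a prediction of $f(x)$. A *level-$j$ probe* pulls $x$ exactly $M4^j$ times. Each reward is clipped to $[-M,M]$ and rounded to the nearest multiple of $1/(16T)$.

For $h\le j$, let $\bar y_h$ be the average of the first $M4^h$ of these values. Let $Q_h$ be $\bar y_h-g(x)$, clipped to $[-2,2]$ and rounded to the nearest multiple of $2^{-h}$. With $Q_{-1}=0$, the probe returns

$$D=Q_j-Q_{j-1}.$$

One can think of $D$ as the $j$-th binary digit of the residual $r=f(x)-g(x)$. It is stored only if it is nonzero.

Level $j$ is probed with frequency proportional to $4^{-j}$, as in multilevel Monte Carlo (Giles, 2008). The leading digits of a small residual vanish, so the rate of nonzero digits is of order $\sum_{j:\,2^{-j}\lesssim|r|}4^{-j}\lesssim r^2$.

**Estimating the function.** *Stage $J$*, with design $\pi$ and predictor $g$, consists of $M$ independent groups. Each group makes $4^{J-j}$ level-$j$ probes for each $j=0,\dots,J$, at arms drawn independently from $\pi$. For group $i$, set

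$$\widehat z_i=\mathbb E_\pi[g(x)\phi(x)]+\sum_{j=0}^J4^{j-J}\sum_{\text{level-}j\text{ probes }(x,D)}D\,\phi(x).$$

The estimate with regularization $\rho$ is

$$\widehat f_\rho(x)=\operatorname*{median}_{i\in[M]}\ \phi(x)^\top(\Sigma_\pi+\rho I)^{-1}\widehat z_i.\tag{2}$$

The same records are used with two values of $\rho$. The larger, $\lambda/T$, gives a good mean-square predictor and keeps the next stage's records few. The smaller, $1/T$, gives the uniform accuracy needed to eliminate arms.

> **Algorithm 1: RKB**
>
> **Data:** $\mathcal X$, $k$, $T$, $\lambda$, and a dictionary capacity.
>
> Set $\mathcal X_0=\mathcal X$ and start with an empty dictionary. For phases $\ell=0,\dots,\ell_{\max}$, stopping after $T$ pulls:
>
> 1. Set $\pi=\mathrm{Design}(\mathcal X_\ell)$ and $g=0$.
> 2. For $J=0,\dots,\ell$:
>    - Run stage $J$. For each probe with $D\ne0$, append $(\ell,J,i,j,x,D)$ to the dictionary if there is room.
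>    - Take as the next predictor $\widehat f_{\lambda/T}$, clipped to $[-1,1]$ and rounded to a multiple of $1/T$.
> 3. Let $\widehat f$ be the estimate $\widehat f_{1/T}$ of stage $\ell$, and let $\varepsilon_\ell^2=C_1L4^{-\ell}\max_{\mathcal X_\ell}\sigma^2_\pi$.
> 4. Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\widehat f(x)\ge\max_{\mathcal X_\ell}\widehat f-2\varepsilon_\ell\}$.

Here $C_1$ is a sufficiently large absolute constant. Active sets, designs and predictors are not stored, since they are deterministic functions of the dictionary.

### 3.2 Complexity analysis

A stage with $n=4^J$ writes about $n\,\mathbb E_\pi(f-g)^2$ records. The predictor from the previous stage has mean squared error about $\lambda/T+d(\lambda/T)/n$. Since $n<4T$, the number of records is about $\lambda+d(\lambda/T)$.

**Theorem 1.** *Let $\lambda\in[T]$ and $b\ge\lambda+d(\lambda/T)$. Run RKB with capacity $C_2L^4b$, where $C_2$ is a sufficiently large absolute constant.*

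1. *RKB has budget, and hence memory, $O(L^5b)$ bits. With probability at least $1-1/T$, no record is refused.*
2. *If the kernel matrix is a read-only table of $p$-bit rationals, RKB can be executed with $\operatorname{polylog}(ATp)$ additional bits of working space.*

*In particular, the best choice of $\lambda$ gives budget $\widetilde O(b_T)$, which is $\widetilde O(\sqrt T)$.*

**Tuning $\lambda$.** The choice $\lambda=\lceil\sqrt T\rceil$, $b=2\sqrt T+1$ is valid for every kernel and needs no spectral information.

**Computational complexity.** Rebuilding the current model takes $O(L^2)$ inversions of $A\times A$ matrices. This takes polynomial time with polynomial scratch space, and quasi-polynomial time within the space of part 2.

## 4 Regret Analysis

The compression costs only logarithmic factors in regret, for any $\lambda$.

**Theorem 2.** *Under the conditions of Theorem 1, for every $\|w\|\le1$, with probability at least $1-1/T$,*

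$$R_T\le CL^{5/2}\sqrt{Td_T}.$$

*The same bound holds for $\mathbb E R_T$.*

The next result shows that a polynomially smaller budget does not suffice.

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following holds. Let $s\ge1$ and $b\le d\le T$ be positive integers, and put $\kappa=T\mu_d$. Suppose that*

$$\kappa\ge1,\qquad T\mu_b\ge b,\qquad b\ge C\,s\,\kappa^4\log^8T.$$

*Then there is a kernel in $\mathcal K(\mu)$, of rank at most $d$ and on $T^6$ arms, for which every learner with budget $s$ satisfies*

$$\sup_{\|w\|\le1}\mathbb ER_T\ge c\sqrt{\kappa\,dT}.$$

On this kernel RKB has regret $\widetilde O(\sqrt{dT})$, so the small budget loses a factor of about $\sqrt\kappa$.

**Corollary 4.** *Let $\mu_j=c_\beta j^{-\beta}$ with $\beta>1$. On every kernel in $\mathcal K(\mu)$, budget $\widetilde O(T^{1/(\beta+1)})$ suffices for regret $\widetilde O(T^{(\beta+1)/(2\beta)})$. For each $0<\nu\le1/(\beta+1)$ and all large $T$, some kernel in $\mathcal K(\mu)$ on $T^6$ arms forces every learner with budget $T^{1/(\beta+1)-\nu}$ to have worst-case expected regret*

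$$\Omega\Big(T^{\frac{\beta+1}{2\beta}+\frac{\nu(\beta-1)}{10\beta}}\Big).$$

*Proof.* The upper bound follows from (1) and Theorems 1 and 2. For the lower bound, apply Theorem 3 with $b=\lfloor(c_\beta T)^{1/(\beta+1)}\rfloor$ and $d=\lfloor(c_\beta T^{1-\nu/5})^{1/\beta}\rfloor$. Then $\kappa=\Theta(T^{\nu/5})$, and all the conditions hold for large $T$. ∎

Letting $\beta$ decrease to $1$ shows that the exponent $1/2$ in the universal budget is also optimal.

### 4.1 Proof sketch

**Bounding the regret.** The expected digits telescope to the residual, and each level contributes variance $O(1/n)$ to the estimate. This is true however poor the predictor is. A poor predictor produces more records, but does not widen the confidence intervals. Each stage is therefore as informative as $n$ ordinary observations, up to logarithms, and the standard elimination argument applies.

**The hard instance.** We take $f$ to be a spike at a random arm $a$, spread over $d$ features, plus a small Gaussian function of the first $b$ features. Every arm carries a faint trace of $a$. A learner can try to read this trace in two ways.

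It can pull a few arms many times. A small shift of the Gaussian component then reproduces the trace exactly on those arms, so their values say almost nothing about $a$.

It can instead spread its pulls over many arms. We cut time into windows, within each of which all likelihood ratios are close to one. Gaussian concentration shows that a short memory state can be informative about only a few candidates for $a$. This step is related to the hide-and-seek bounds of Shamir (2014) and Dagan and Shamir (2018), where the learner does not choose where to sample. The Gaussian component is what removes the advantage of that choice.

## 5 Discussion

**Variance and residual sampling.** BKB's dictionary approximates the covariance, which has $d_T$ relevant directions. RKB's dictionary corrects a prediction, and its size is governed by the total error of regression. It is not a Nyström basis. The estimate (2) uses all relevant directions, and the space is saved by recomputing them from the kernel. We do not know whether total space $\widetilde O(b_T)$ and polynomial time can be achieved together.

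**Scope of the lower bound.** Theorem 1 bounds both memory and budget. Theorem 3 bounds budget only. We have not proved it for learners that keep overwriting their state and can change their plans at every step. Such a learner can forget which arms it sampled heavily, while our change of measure needs that set to be determined by a short record. The lower bound is also a worst case over kernels with a given spectrum, and particular kernels can be easier.

**Changing arm sets.** A probe repeats one arm, and a design must be recomputable. RKB therefore needs a fixed arm set, which BKB does not.

## Appendix A. Relaxing assumptions

**Noise.** Theorems 1 and 2 use only that the noise is independent and 1-sub-Gaussian, with a fixed distribution for each arm.

**Arms.** If $\phi$ is $\Lambda$-Lipschitz on $[0,1]^D$, a grid with $\log A=O(D\log(2+D\Lambda T))$ contains an arm within $1/T$ of the optimal value. Running RKB on this grid adds at most $1$ to the regret. The hidden factors are then polynomial in $D$.

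## Appendix B. Properties of the design and the estimator

### B.1 The design

We use the reweighting idea of Clarkson (1995). Give every arm of $Y$ weight $1$. In round $h=1,\dots,6L$, let $\pi_h$ be proportional to the weights. Call $x$ *high* if $\sigma^2_{\pi_h}(x)>4\,\mathbb E_{\pi_h}\sigma^2_{\pi_h}$, and double the weight of every high arm. $\mathrm{Design}(Y)$ returns the average $\pi$ of the $\pi_h$.

**Lemma 5.** *For all $x\in Y$, $\sigma_\pi^2(x)\le8d_T$.*

*Proof.* By Markov's inequality, the total weight grows by a factor of at most $5/4$ per round. An arm that is high in at least $3L$ rounds would give $8^L\le A(5/4)^{6L}$. This is false because $A\le2^L$ and $(5/4)^6<4$.

So each $x$ is not high in a set $I_x$ of more than half of the rounds. In those rounds $\sigma_{\pi_h}^2(x)\le4d_T$, because $\mathbb E_{\pi_h}\sigma^2_{\pi_h}$ is the trace in the definition of $d_T$. Moreover,

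$$\Sigma_\pi+I/T\succeq\frac1{2|I_x|}\sum_{h\in I_x}(\Sigma_{\pi_h}+I/T).$$

Monotonicity and convexity of the matrix inverse give the claim. ∎

### B.2 The probes

**Lemma 6.** *Fix $x$ and $g(x)\in[-1,1]$, and let $r=f(x)-g(x)$. Let $D_j$ be the output of a level-$j$ probe. For $0\le j,J\le\ell_{\max}$,*

$$\mathbb ED_j^2\le C4^{-j},\qquad\Big|\sum_{j=0}^J\mathbb ED_j-r\Big|\le C2^{-J},\qquad\mathbb P(D_j\ne0)\le\mathbf 1\{|r|\ge2^{-j-2}\}+\frac4T.$$

*Proof.* Let $F_j$ be the event $|\bar y_j-f(x)|\le2^{-j-2}$. There are three sources of error.

- The average noise exceeds $2^{-j-3}$ in absolute value with probability at most $2e^{-M/128}\le1/T$.
- Some reward is clipped with probability at most $8MTe^{-(M-1)^2/2}\le1/T$.
- Rounding the rewards changes the average by at most $1/(32T)\le2^{-j-3}$.

Hence $\mathbb P(F_j^c)\le2/T$.

On $F_j$ we have $|Q_j-r|\le2^{-j}$, and always $|Q_j-r|\le4$. Since $4^j<4T$, it follows that $\mathbb E(Q_j-r)^2\le C4^{-j}$. Together with $|D_0|\le2$, this gives the first bound.

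The law of $Q_h$ is the same in probes of levels $h$ and $h+1$. So $\sum_{j\le J}\mathbb ED_j=\mathbb EQ_J$, which gives the second bound.

Finally, suppose $|r|<2^{-j-2}$. Then $Q_j=0$ on $F_j$ and, for $j\ge1$, $Q_{j-1}=0$ on $F_{j-1}$. This gives the third bound. ∎

### B.3 The estimator

For a design $\pi$ and $\rho>0$, put $P=(\Sigma_\pi+\rho I)^{-1}$ and

$$\mathrm{bias}_\rho(x)=\rho\,\phi(x)^\top Pw,\qquad\mathrm{var}_\rho(x)=\phi(x)^\top P\Sigma_\pi P\phi(x).$$

**Lemma 7.** *Condition on the history before a stage $J$, and suppose that all its nonzero digits are kept. For each $x$ and $\rho$, with probability at least $1-e^{-16L}$,*

$$|\widehat f_\rho(x)-f(x)|\le|\mathrm{bias}_\rho(x)|+C\sqrt{L4^{-J}\,\mathrm{var}_\rho(x)}.\tag{3}$$

*Proof.* Let $a(x')=\phi(x)^\top P\phi(x')$. Then

$$\mathbb E_\pi[af]=f(x)-\mathrm{bias}_\rho(x),\qquad\mathbb E_\pi a^2=\mathrm{var}_\rho(x).$$

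The estimate of one group has mean $\mathbb E_{x'\sim\pi}\big[a(x')\big(g(x')+\sum_{j\le J}\mathbb E[D_j\mid x']\big)\big]$. By Lemma 6 and Cauchy–Schwarz, this is within $C2^{-J}\sqrt{\mathrm{var}_\rho(x)}$ of $\mathbb E_\pi[af]$.

The probes are independent, so the variance of that estimate is at most

$$\sum_{j=0}^J4^{j-J}\,\mathbb E[a(x')^2D_j^2]\le C(J+1)4^{-J}\,\mathrm{var}_\rho(x).$$

Since $J\le L$, Chebyshev's inequality shows that each group satisfies (3) with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-M/8}\le e^{-16L}$. ∎

## Appendix C. Proof of Theorem 1

We analyze the algorithm with unlimited capacity, run to the end of phase $\ell_{\max}$. This run makes at least $T$ pulls, and the actual algorithm follows it until a record is refused. There are at most $(L+1)^2$ stages.

### C.1 Size of the dictionary

Suppose (3) holds for all arms at stage $J-1$ with $\rho=\lambda/T$. We have

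$$\mathbb E_\pi\mathrm{bias}_\rho^2=\rho^2w^\top P\Sigma_\pi Pw\le\rho,\qquad\mathbb E_\pi\mathrm{var}_\rho=\operatorname{Tr}(\Sigma_\pi^2P^2)\le d(\rho).$$

Clipping does not increase the error, and rounding adds at most $1/T$. Since $4^J<4T$, the predictor used in stage $J$ satisfies

$$\mathbb E_\pi(f-g)^2\le C\big(\lambda/T+L4^{-J}d(\lambda/T)\big)\le CLb\,4^{-J}.$$

For every real $r$, $\sum_{j\ge0}4^{-j}\mathbf 1\{|r|\ge2^{-j-2}\}\le22r^2$. By Lemma 6, the conditional expected number of records in stage $J$ is therefore at most

$$M4^J\big(22\,\mathbb E_\pi(f-g)^2+6/T\big)\le CL^2b.$$

This number is a sum of conditionally independent indicators. By Chernoff's bound it is at most $CL^2b$, for a larger $C$, except with probability $e^{-16L}$. Stage $0$ writes at most $M$ records.

Let $\mathcal E$ be the event that, in every stage, this count bound holds and (3) holds for all arms and both values of $\rho$. A union bound over the first failure gives

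$$\mathbb P(\mathcal E^c)\le(L+1)^2(2A+1)e^{-16L}\le1/T.$$

On $\mathcal E$ there are at most $CL^4b$ records, so none is refused.

### C.2 Memory and budget

A record takes $O(L)$ bits. Besides the dictionary, the algorithm keeps its loop counters, the current arm and two running sums, which take $O(L)$ bits in total.

The schedule of phases, stages and probes is fixed in advance. The design of each phase is determined by the records of earlier phases. So the seed and the final dictionary determine all pulls, whether or not the capacity is reached. The budget is $O(L^5b)$.

### C.3 Working space

Let $K$ be the kernel matrix and $\Pi=\operatorname{diag}(\pi)$. Then

$$\phi(x)^\top(\Sigma_\pi+\rho I)^{-1}\phi(x')=[K(\Pi K+\rho I)^{-1}]_{x,x'}.$$

The current active set, design and predictor are thus obtained from the dictionary by a chain of $O(L^2)$ steps. Each step is a reweighting round, a predictor update or an elimination.

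A step uses a bounded number of rational matrix products, inversions, sums and entrywise comparisons, roundings or medians. Comparisons with $\varepsilon_\ell$ can be made after squaring. Each of these operations is computable in space $O(\log^2n)$ on inputs of length $n$; for inversion, see Csanky (1976) and Borodin et al. (1982).

Lengths do not compound along the chain. The objects passed between steps are subsets of $\mathcal X$, lists of integer weights at most $2^{6L}$, and predictors with values on the grid $\mathbb Z/T$. Every step therefore has input length polynomial in $A$, $T$ and $p$.

Whenever a step needs a bit of its input, we recompute that bit by running the preceding step. The space used is the sum over the chain, which is $\operatorname{polylog}(ATp)$. To sample from $\pi$, draw a round $h$, draw an integer below that round's total weight, and scan the arms. ∎

## Appendix D. Proof of Theorem 2

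### D.1 Bounding the confidence intervals

Work on the event $\mathcal E$ and take $\rho=1/T$. By Cauchy–Schwarz,

$$|\mathrm{bias}_\rho(x)|\le\rho\,\sigma_\pi(x)\sqrt{w^\top Pw}\le\sigma_\pi(x)/\sqrt T.$$

Also $\mathrm{var}_\rho(x)\le\sigma_\pi^2(x)$. Since $4^\ell<4T$, inequality (3) gives $|\widehat f-f|\le\varepsilon_\ell$ on $\mathcal X_\ell$ when $C_1$ is large enough.

By induction, an optimal arm is never eliminated, and every arm of $\mathcal X_{\ell+1}$ has gap at most $4\varepsilon_\ell$. By Lemma 5, all arms pulled in phase $\ell\ge1$ have gap at most

$$C\sqrt{Ld_T4^{-\ell}}.\tag{4}$$

Taking $\pi$ to be a point mass shows that $d_T\ge k(x,x)/2\ge f(x)^2/2$. So every gap is at most $\sqrt{8d_T}$, and (4) also holds for $\ell=0$.

### D.2 Bounding the regret

Stage $J$ uses $M^2(J+1)4^J$ pulls. The number $N_\ell$ of pulls made in phase $\ell$ before the horizon is therefore at most $CL^34^\ell$. By (4) and Cauchy–Schwarz,

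$$R_T\le C\sum_\ell N_\ell\sqrt{Ld_T4^{-\ell}}\le CL^2\sqrt{d_T}\sum_\ell\sqrt{N_\ell}\le CL^{5/2}\sqrt{Td_T}.$$

The event $\mathcal E^c$ adds at most $\sqrt{8d_T}$ to the expected regret. ∎

## Appendix E. Proof of Theorem 3

Let $A=T^6$, so that $L=\Theta(\log T)$. By taking the constant in the hypothesis large, we may assume that $b$ and $T$ are large.

### E.1 The instance

Draw independent uniform signs $e_j(x)$ for $j\le d$ and $x\in\mathcal X$, and set $e_j=0$ for $j>d$. The resulting kernel lies in $\mathcal K(\mu)$. Define the unit vectors

$$u_x=d^{-1/2}(e_j(x))_{j\le d},\qquad v_x=b^{-1/2}(e_j(x))_{j\le b}.$$

For $H\subseteq\mathcal X$, let $U_H$ and $V_H$ have rows $u_x$ and $v_x$, $x\in H$. We fix signs with two properties.

**(P1)** The eigenvalues of $U_HU_H^\top$ lie in $[1/2,3/2]$ whenever $|H|\le cd/L$. The same holds for $V_HV_H^\top$ whenever $|H|\le cb/L$.

**(P2)** For every $z\in\mathbb R^d$, all but a fraction $T^{-2}$ of the arms $a$ satisfy $|z^\top u_a|\le\|z\|\sqrt{L/d}$.

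Property (P1) is the restricted isometry property of random sign matrices, and fails with probability at most $4e^{-cb}$ (Baraniuk et al., 2008).

For (P2), Hoeffding's inequality gives each halfspace $\{u:z^\top u>\|z\|\sqrt{L/d}\}$ probability at most $e^{-L/2}\le T^{-5}$. Halfspaces have VC dimension $d+1$. So, with probability at least $0.9$, all their empirical frequencies are within $C\sqrt{d/A}\le CT^{-5/2}$ of their probabilities (Vershynin, 2018, Section 8.3). Suitable signs therefore exist.

Splitting an arbitrary set $H$ into blocks and using (P1) gives

$$\|U_H\|^2\le C(1+|H|L/d),\qquad\|V_H\|^2\le C(1+|H|L/b).\tag{5}$$

Let $a$ be a uniform arm and, independently, $G\sim\mathcal N(0,I_b)$. Define

$$f_{0,G}(x)=\tau\,G^\top v_x,\qquad f_{a,G}(x)=f_{0,G}(x)+\varepsilon\,u_a^\top u_x,$$

where $\varepsilon=\frac12\sqrt{\kappa d/T}$ and $\tau=\frac1{32}\sqrt{b/(TL)}$.

Call $G$ *regular* if $\|G\|^2\le4b$ and $\max_x|G^\top v_x|\le2\sqrt L$. This has probability at least $0.95$. For regular $G$, the function $f_{a,G}$ has a coefficient vector of norm at most

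$$\frac{\varepsilon}{\sqrt{d\mu_d}}+\frac{\tau\|G\|}{\sqrt{b\mu_b}}\le\frac12+\frac1{16}<1.$$

Moreover $|f_{0,G}|\le\varepsilon/8$, and (P1) gives $u_a^\top u_x\le1/2$ for $x\ne a$. So every arm other than $a$ has gap at least $\varepsilon/4$.

It suffices to prove that, for every fixed seed, a learner facing $f_{a,G}$ satisfies

$$\mathbb P(a\text{ is never pulled})\ge1/5.\tag{6}$$

Indeed, with probability at least $0.15$, $G$ is then regular and the regret is at least $T\varepsilon/4=\sqrt{\kappa dT}/8$. Averaging over the seed, $a$ and regular $G$ proves the theorem.

### E.2 A Gaussian lemma

Let $\gamma$ denote standard Gaussian measure. The lemma says that a set of moderate measure keeps almost all of it under most of a family of small, weakly correlated shifts.

**Lemma 8.** *Let $E\subseteq\mathbb R^n$ have $\gamma(E)=e^{-S}>0$. Let $(r_a)$ be a finite family of vectors with $\|r_a\|^2\le1/(8L)$. Suppose any $d$ of them form a matrix of operator norm at most $\theta\sqrt d$. Then fewer than $d$ indices $a$ violate*

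$$\gamma(E-r_a)\ge\big(1-2\theta\sqrt{2S}-e^{-L}\big)\,\gamma(E).$$

*Proof.* Let $\xi\sim\gamma$ and $\Lambda_a(\xi)=\exp(r_a^\top\xi-\|r_a\|^2/2)$. Then $\gamma(E-r_a)/\gamma(E)=\mathbb E[\Lambda_a\mid E]$.

Suppose $d$ indices violate the bound, and let $F$ be the average of $\min\{\Lambda_a,2\}$ over them. Almost everywhere, $\nabla F=d^{-1}\sum_ac_ar_a$ with $|c_a|\le2$. So $F$ is $2\theta$-Lipschitz, and Gaussian concentration gives $\mathbb Ee^{t(\mathbb EF-F)}\le e^{2t^2\theta^2}$.

Restricting this expectation to $E$ and using Jensen's inequality, for all $t>0$,

$$t\,(\mathbb EF-\mathbb E[F\mid E])\le S+2t^2\theta^2.$$

Hence $\mathbb E[F\mid E]\ge\mathbb EF-2\theta\sqrt{2S}$.

By a change of measure,

$$\mathbb E[\Lambda_a\mathbf 1\{\Lambda_a>2\}]=\mathbb P\big(r_a^\top\xi+\|r_a\|^2/2>\ln2\big)\le\mathbb P(r_a^\top\xi>1/2)\le e^{-L}.$$

So $\mathbb EF\ge1-e^{-L}$. Since $F$ is at most the average of the $\Lambda_a$, this contradicts the choice of the indices. ∎

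### E.3 Decomposing the run

Fix the seed. Split $[T]$ into $W=\lceil36\kappa L^2\rceil\le T$ consecutive windows, each of length at most $2T/W$. The *record* $m$ of a run consists of all its pulls and its memory state at the end of each window. A learner with budget $s$ has at most $2^{s(W+1)}$ records.

Fix a record $m$ with pulls $x_1,\dots,x_T$. Let $E_i$ be the set of reward vectors for window $i$ that, from the recorded starting state, produce the recorded pulls and ending state. The reward sequences that produce $m$ are exactly $E_1\times\dots\times E_W$. So for any reward function $f$,

$$\mathbb P_f(m)=\prod_{i=1}^W\gamma\big(E_i-(f(x_t))_{t\in\text{window }i}\big).\tag{7}$$

Put $S=s(W+1)+3$. Call $(m,G)$ *typical* if $G$ is regular and $\mathbb P_{f_{0,G}}(m)\ge e^{-S}$. When the learner faces $f_{0,G}$, the pair is typical with probability at least $0.95-e^{-3}>0.9$.

### E.4 Removing the signal from heavily sampled arms

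Let $q=10^{-5}b/(\kappa L^3)$. Let $H$ be the set of arms pulled more than $T/q$ times in $m$. Then $|H|\le q$, so (P1) applies to $H$. Define

$$B=V_H^\top(V_HV_H^\top)^{-1}U_H,\qquad\Delta_a=(\varepsilon/\tau)Bu_a,\qquad z_t=u_{x_t}-B^\top v_{x_t},$$

with $B=0$ if $H$ is empty. These objects depend on $m$ but not on $G$. We have $\|B\|\le2$ and $\|z_t\|\le3$. Since $V_HB=U_H$, we also have $z_t=0$ whenever $x_t\in H$. Furthermore,

$$f_{a,G-\Delta_a}(x_t)=f_{0,G}(x_t)+\varepsilon\,z_t^\top u_a.\tag{8}$$

Let $Z$ have rows $z_t$. For $1\le h\le T/q$, let $H_h$ be the set of arms outside $H$ that are pulled at least $h$ times. Then $\sum_h|H_h|\le T$, and (5) gives

$$\Big\|\sum_{t:\,x_t\notin H}v_{x_t}v_{x_t}^\top\Big\|\le\sum_h\|V_{H_h}\|^2\le C\Big(\frac Tq+\frac{TL}b\Big)\le\frac{CT}q.$$

The same bound holds with $u$ in place of $v$. Therefore

$$\|Z\|^2\le CT/q.\tag{9}$$

### E.5 Comparing probabilities

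Fix a typical pair $(m,G)$. Discard the arms $a$ that are pulled in $m$. Also discard those that violate the inequality in (P2) for one of the vectors $z_t$ $(t\le T)$, $u_x$ $(x\in H)$ or $B^\top G$. This removes a fraction $O(1/T)$ of the arms.

**The prior changes little.** For each remaining $a$, we have $\|Bu_a\|^2\le2\|U_Hu_a\|^2\le2qL/d$. Regularity gives $\|B^\top G\|^2\le6\|V_HG\|^2\le24qL$. Since $\varepsilon^2/(d\tau^2)=256\kappa L/b$,

$$\|\Delta_a\|^2\le\frac{512\,\kappa qL^2}b\le0.01,\qquad(G^\top\Delta_a)^2\le\frac{6144\,\kappa qL^3}b\le\frac1{16}.$$

Writing $\varphi$ for the density of $\mathcal N(0,I_b)$, we obtain

$$\varphi(G-\Delta_a)=\varphi(G)\,e^{G^\top\Delta_a-\|\Delta_a\|^2/2}\ge\varphi(G)/2.\tag{10}$$

**The record's probability changes little.** Let $r_{a,i}$ be the restriction of $\varepsilon Zu_a$ to window $i$. For each remaining $a$,

$$\|r_{a,i}\|^2\le\frac{2T}W\cdot\frac{9\varepsilon^2L}d\le\frac1{8L}.$$

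By (5) and (9), any $d$ of these vectors form a matrix with squared norm at most $C\varepsilon^2TL/q$. So Lemma 8 applies with $\theta^2=C\kappa L/q$.

Write the factors of (7) for $f_{0,G}$ as $e^{-S_i}$. Typicality gives $\sum_iS_i\le S$. Apply Lemma 8 in each window, and discard at most $Wd\le T^2$ further arms. The relative losses sum to at most

$$\sum_{i=1}^W\big(2\theta\sqrt{2S_i}+e^{-L}\big)\le2\theta\sqrt{2WS}+We^{-L}\le C\sqrt{\frac{s\kappa^4L^8}b}+T^{-6}\le\frac12,$$

where the last step uses the hypothesis on $b$. By (7) and (8),

$$\mathbb P_{f_{a,G-\Delta_a}}(m)\ge\tfrac12\,\mathbb P_{f_{0,G}}(m).\tag{11}$$

Thus, for every typical pair, at least $90\%$ of the arms $a$ are not pulled in $m$ and satisfy both (10) and (11).

**Conclusion.** For fixed $m$ and $a$, the vector $\Delta_a$ does not depend on $G$, so we may translate the integration variable by it:

$$\begin{aligned}\mathbb P(a\text{ is never pulled})&=\frac1A\sum_m\sum_{a\text{ not pulled in }m}\int\varphi(G-\Delta_a)\,\mathbb P_{f_{a,G-\Delta_a}}(m)\,dG\\&\ge\frac{0.9}4\sum_m\int\mathbf 1\{(m,G)\text{ typical}\}\,\varphi(G)\,\mathbb P_{f_{0,G}}(m)\,dG\ \ge\ \frac{0.81}4.\end{aligned}$$

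This proves (6), and with it Theorem 3. ∎
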